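# A short proof of asymptotic normality for the conditional marginal expected shortfall estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goegebeur, Guillou, Ho and Qin (2021) showed that a kernel estimator of the conditional marginal expected shortfall is asymptotically normal at intermediate levels. Their setting is that of positive responses with Pareto-type conditional margins, a first tail index below $1/2$, Hölder regularity in the covariate and a second order condition on the tail dependence. We give an elementary, self-contained proof of their theorem. One estimate of conditional tail moments, together with Chebyshev's inequality and monotonicity, reduces the estimator to a single sum of independent variables, to which Lyapunov's theorem applies. No empirical process theory is used. The proof covers the whole range of tuning parameters in the original theorem and enlarges it.

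## 1 Introduction

The marginal expected shortfall (MES) of a loss $Y^{(1)}$ is its mean given that a second loss $Y^{(2)}$ exceeds a high quantile. Acharya et al. (2010) proposed it as a measure of systemic risk. Extreme value estimators were developed by Cai et al. (2015) under asymptotic dependence, and by Cai and Musta (2020) under asymptotic independence. Goegebeur et al. (2021) added a random covariate $X\in\mathbb R^d$, and their main result, Theorem 2.3, is the subject of this paper.

Throughout, $Y^{(1)}$ and $Y^{(2)}$ are positive and have continuous conditional distribution functions $F_j(\cdot|x)$ given $X=x$. Put $\overline F_j=1-F_j$ and $U_j(t|x)=\inf\{y:F_j(y|x)\ge 1-1/t\}$. The covariate has density $f_X$ with support $S_X$, and $x_0$ is an interior point of $S_X$ with $f_X(x_0)>0$. The conditional MES at $x_0$ is
$$
\theta_p=\mathbb E\left[Y^{(1)}\,\middle|\,Y^{(2)}\ge U_2(1/p|x_0),\ X=x_0\right].
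$$

The only earlier proof of the theorem known to us is the original one. It establishes two functional central limit theorems by bracketing, one of them for a weighted two-parameter process. It then integrates that process over a half-line, using a maximal inequality, a Skorohod construction and lemmas of Cai et al. (2015). The estimated quantile and the bias are treated separately.

Our proof rests on two observations. First, the estimator and the sum that defines the estimated quantile are both monotone in the threshold. Their means and variances at deterministic thresholds therefore control what happens at the random one. Second, the relative error in replacing a conditional margin by an exact Pareto tail has a simple bound on the whole half-line. Homogeneity passes this bound to the tail copula, where it can be integrated without truncation. This gives the bias, the variance and Lyapunov's condition in one calculation.

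Several ingredients come from earlier work. Combining a variance bound for increments with monotonicity is the method of Ghosh (1971) for the Bahadur representation, and the passage from pointwise to uniform convergence is Pólya's classical argument. For a single response, kernel estimators of extreme quantiles and tail moments have been analysed through central limit theorems at deterministic thresholds; see Daouia et al. (2011) and El Methni et al. (2014, 2018). The expression of the MES as an integral of the tail copula, and its scaling in the threshold, are taken from Cai et al. (2015). Closest to our moment calculation is that of Cai and Musta (2020). Without covariates, they use moments of orders $1$, $2$ and $2+\delta$ on the way to a functional limit theorem, and a one-variable form of inequality (4.7) below appears in the proof of their Lemma 6.1 (arXiv version). Our Lemma 4.1 is an untruncated counterpart of Lemmas 6.1 and 6.3 of Goegebeur et al. (2021). No result of these papers is assumed here.

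Section 2 gives the assumptions and the results, and Section 3 comments on their scope. The proofs are in Section 4.

## 2 Estimator and asymptotic properties

The four assumptions below are those of Goegebeur et al. (2021). The first describes the margins.

**Assumption $(\mathcal D)$** *For $j=1,2$, $x\in S_X$ and $y\ge1$,*
$$
\overline F_j(y|x)=A_j(x)y^{-1/\gamma_j(x)}\left(1+\frac{\delta_j(y|x)}{\gamma_j(x)}\right),\qquad 
\delta_j(y|x)=B_j(x)\exp\left(\int_1^y\frac{\varepsilon_j(u|x)}{u}\,du\right).
$$
*Here $A_j(x)>0$, $\gamma_j(x)>0$, $B_j(x)\in\mathbb R$, and $\varepsilon_j(\cdot|x)$ is continuous with limit $-\beta_j(x)<0$ at infinity.*

We abbreviate $\gamma_j=\gamma_j(x_0)$, $\beta_j=\beta_j(x_0)$ and $f=f_X(x_0)$.

Let $(Y_i^{(1)},Y_i^{(2)},X_i)$, $1\le i\le n$, be an i.i.d. sample from the model. Given a kernel $K$, a bandwidth $h=h_n$ and a sequence $k=k_n$, put $K_i=K((x_0-X_i)/h)$ and
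$$
\hat f_n=\frac1{nh^d}\sum_{i=1}^nK_i,\qquad 
\hat F_{n,2}(y)=\frac{\sum_{i=1}^nK_i\mathbb 1_{\{Y_i^{(2)}\le y\}}}{\sum_{i=1}^nK_i},\qquad 
\hat U_2=\inf\{y:\hat F_{n,2}(y)\ge1-k/n\}.
$$
The estimator of $\theta_{k/n}$ is
$$
\bar\theta_n=\frac1{kh^d\hat f_n}\sum_{i=1}^nK_iY_i^{(1)}\mathbb 1_{\{Y_i^{(2)}\ge\hat U_2\}}.
$$
It may be defined arbitrarily when $\hat f_n=0$, an event whose probability will tend to zero.

Fix a norm on $\mathbb R^d$, and let $B(x_0,h)$ be the ball with centre $x_0$ and radius $h$.

**Assumption $(\mathcal H)$** *On $S_X$, the functions $f_X$, $A_j(\cdot)$, $\gamma_j(\cdot)$ and $B_j(\cdot)$, $j=1,2$, are Hölder continuous with positive exponents $\eta_{f_X}$, $\eta_{A_j}$, $\eta_{\gamma_j}$ and $\eta_{B_j}$. The function $\varepsilon_j(y|\cdot)$ is Hölder continuous with exponent $\eta_{\varepsilon_j}>0$, uniformly in $y\ge1$.*

**Assumption $(\mathcal K)$** *The kernel $K$ is a bounded probability density that vanishes outside the unit ball.*

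The last assumption concerns the dependence between the responses, expressed through
$$
R_t(y_1,y_2|x)=t\,\mathbb P\left(\overline F_1(Y^{(1)}|x)\le y_1/t,\ \overline F_2(Y^{(2)}|x)\le y_2/t\,\middle|\,X=x\right).
$$

**Assumption $(\mathcal S)$** *For a function $R=R(\cdot,\cdot|x_0)$ and some $\beta>\gamma_1$ and $\tau<0$,*
$$
\sup_{x\in B(x_0,h)}\ \sup_{y_1>0,\ 1/2\le y_2\le2}\frac{|R_t(y_1,y_2|x)-R(y_1,y_2)|}{y_1^\beta\wedge1}=O(t^\tau)\qquad(t\to\infty,\ h\downarrow0).
$$

Since $R_t(y_1,y_2|x_0)=y_2R_{t/y_2}(y_1/y_2,1|x_0)$, this assumption makes $R_t(\cdot,\cdot|x_0)$ converge on all of $(0,\infty)^2$, and we write $R$ for the limit everywhere. The limit is nondecreasing in each argument, homogeneous of order one, and at most $y_1\wedge y_2$. Moreover $R_t(t,1|x_0)=1$, so $(\mathcal S)$ gives $R(\infty,1):=\lim_{t\to\infty}R(t,1)=1$. Hence the constants
$$
c_0=1,\qquad c_q=\int_0^\infty R(v,1)\,\nu_q(dv)\quad(0<q<1/\gamma_1),\qquad\text{where }\ \nu_q(dv)=-dv^{-q\gamma_1}=q\gamma_1v^{-q\gamma_1-1}dv,
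$$
are positive and finite. Finally, set
$$
\eta=\min(\eta_{f_X},\eta_{A_1},\eta_{A_2},\eta_{\gamma_1},\eta_{\gamma_2}),\qquad 
\rho_0=\min(\gamma_1,\gamma_1\beta_1,\gamma_2\beta_2,-\tau),
$$
and let $\rightsquigarrow$ stand for convergence in distribution.

**Theorem 2.1.** *Assume $(\mathcal D)$, $(\mathcal H)$, $(\mathcal K)$, $(\mathcal S)$ and $\gamma_1<1/2$. Suppose that $k/n\to0$, $h\to0$, $kh^d\to\infty$ and that, for some $\kappa>0$ and $\rho\in(0,\rho_0)$,*
$$
\sqrt{kh^d}\,\left\{h^\eta(n/k)^\kappa+(k/n)^\rho\right\}\to0. \tag{2.1}
$$
*Then*
$$
\sqrt{kh^d}\left(\frac{\bar\theta_n}{\theta_{k/n}}-1\right)\rightsquigarrow\mathcal N(0,\sigma^2),\qquad 
\sigma^2=\frac{\|K\|_2^2}{f}\left(\frac{c_2}{c_1^2}+\gamma_1^2-1\right).
$$

To recover the original formulation, let $W(s,1)$, $0<s\le\infty$, be a measurable centred Gaussian process with covariance $\mathbb E[W(s,1)W(s',1)]=\|K\|_2^2fR(s\wedge s',1)$.

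**Corollary 2.1** (Goegebeur et al. 2021, Theorem 2.3). *Assume $(\mathcal D)$, $(\mathcal H)$, $(\mathcal K)$, $(\mathcal S)$ and $\gamma_1<1/2$. Let $k=\lfloor n^\alpha\ell_1(n)\rfloor$ and $h=n^{-\Delta}\ell_2(n)$, with $\ell_1,\ell_2$ slowly varying and $\alpha\in(0,1)$. Suppose that, for some $\varepsilon\ge0$,*
$$
\begin{aligned}
\max\bigg(&\frac{\alpha}{d+2\gamma_1(\eta_{A_1}\wedge\eta_{\gamma_1})},\ 
\frac{\alpha}{d+2(1-\gamma_1)(\eta_{A_2}\wedge\eta_{\gamma_2}\wedge\eta_{B_2}\wedge\eta_{\varepsilon_2}\wedge\eta_{f_X})},\\
&\frac\alpha d-\frac{2(1-\alpha)\gamma_1^2\beta_1}{d+d(\beta_1+\varepsilon)\gamma_1},\ 
\frac{\alpha-2(1-\alpha)(\gamma_1\wedge\beta_2\gamma_2\wedge(-\tau))}{d}\bigg)<\Delta<\frac\alpha d .
\end{aligned}\tag{2.2}
$$
*Then*
$$
\sqrt{kh^d}\left(\frac{\bar\theta_n}{\theta_{k/n}}-1\right)\rightsquigarrow
-(1-\gamma_1)\frac{W(\infty,1)}{f}+\frac1f\,\frac{\int_0^\infty W(s,1)\,ds^{-\gamma_1}}{\int_0^\infty R(s,1)\,ds^{-\gamma_1}}. \tag{2.3}
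$$

The original statement also requires that $F_j(\cdot|x_0)$ be strictly increasing and that the conditional tail copula be continuous in $x$. We do not use these two hypotheses.

## 3 Closing remarks

- **Tuning parameters.** Condition (2.1) allows faster rates than (2.2). For instance, take $d=1$, all Hölder exponents equal to one, $\gamma_1=1/4$ and $\gamma_1\beta_1=\gamma_2\beta_2=-\tau=1$, and write $\sqrt{kh}=n^{b+o(1)}$. Then (2.2) forces $b<\min(\Delta/4,(1-\alpha)/8)$, and hence $b<1/14$. Theorem 2.1 applies when $0<b<\min(\Delta,(1-\alpha)/4)$, which permits every $b\in(0,1/7)$. We do not claim that (2.1) is necessary.

- **Process results.** Theorems 2.1 and 2.2 of Goegebeur et al. (2021) are functional limit theorems of independent interest. Our argument bypasses them and does not reprove them.

## 4 Appendix

Except in Section 4.2, we work under the hypotheses of Theorem 2.1. Write
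$$
t=n/k,\qquad m=kh^d,\qquad r=h^\eta t^\kappa+t^{-\rho},
$$
so that (2.1) reads $r=o(m^{-1/2})$. Decreasing $\beta$ within $(\gamma_1,\infty)$ preserves $(\mathcal S)$, and decreasing $\kappa$ preserves (2.1). We may therefore assume that
$$
\beta\le1,\qquad(1-\kappa)\beta>\gamma_1,\qquad \bar q:=(1-\kappa)/\gamma_1>2.
$$
Inequalities are asserted for all sufficiently large $n$. Neither the constants $C$ nor the required size of $n$ depend on the variables $x,y,v,w$.

With $a_j=(tA_j(x_0))^{\gamma_j}$, rescale the responses as
$$
Z=Y^{(1)}/a_1,\qquad V=(Y^{(2)}/a_2)^{-1/\gamma_2},
$$
and define $Z_i,V_i$ in the same way. For $v,y>0$, put
$$
\phi_j(v|x)=t\,\overline F_j(a_jv^{-\gamma_j}|x),\qquad 
\mu_q(y|x)=t\,\mathbb E\left[Z^q\mathbb 1_{\{V\le y\}}\,\middle|\,X=x\right].
$$
Let $I=[2/3,3/2]$.

**Lemma 4.1.** *For $j=1,2$, all $x\in B(x_0,h)$ and all $v>0$,*
$$
\left|\frac{\phi_j(v|x)}{v}-1\right|\le Cr\,(v^{-\kappa}+v^\rho).
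$$

**Lemma 4.2.** *Fix $q\in[0,\bar q)$. Uniformly in $x\in B(x_0,h)$ and $y\in I$,*
$$
\mu_q(y|x)=c_q\,y^{1-q\gamma_1}+o(1).
$$
*For $q=0$ and $q=1$ the remainder is $O(r)$.*

Both lemmas are proved in Section 4.3.

### 4.1 Proof of Theorem 2.1

Condition on $X_1$ and apply Lemma 4.2 and the Hölder continuity of $f_X$. For fixed $\ell\ge1$ and $q\in[0,\bar q)$, uniformly in $y\in I$,
$$
\begin{aligned}
\frac nm\,\mathbb E\left[K_1^\ell Z_1^q\mathbb 1_{\{V_1\le y\}}\right]
&=\int K^\ell(u)\,\mu_q(y|x_0-hu)\,f_X(x_0-hu)\,du\\
&=f\,c_q\,y^{1-q\gamma_1}\int K^\ell(u)\,du+o(1),
\end{aligned}\tag{4.1}
$$
and the remainder is $O(r)=o(m^{-1/2})$ when $q\in\{0,1\}$. For these two values of $q$ and $y\in\mathbb R$, define
$$
S_q(y)=\frac1{mfc_q}\sum_{i=1}^nK_iZ_i^q\mathbb 1_{\{V_i\le y\}},\qquad N_q=\sqrt m\,(S_q(1)-1).
$$
Each $S_q$ is nondecreasing. By (4.1), $\mathbb EN_q\to0$ and $\operatorname{Var}N_q=O(1)$, so $N_q=O_{\mathbb P}(1)$.

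*Step 1: normalisation.* The estimator $\hat f_n$ has bias $O(h^\eta)$ and variance $O(1/(nh^d))=o(1/m)$. Hence
$$
\hat f_n/f=1+o_{\mathbb P}(m^{-1/2}). \tag{4.2}
$$
Let $y^*=(U_2(t|x_0)/a_2)^{-1/\gamma_2}$ and $\hat y=(\hat U_2/a_2)^{-1/\gamma_2}$ be the true and estimated thresholds on the scale of $V$. The function $\mu_0(\cdot|x_0)$ is nondecreasing and equals $1$ at $y^*$. Lemma 4.2 therefore gives $y^*\in I$, then $y^*=1+O(r)$, and finally
$$
\theta_{k/n}=a_1\mu_1(y^*|x_0)=a_1c_1(1+O(r)).
$$
Since $\bar\theta_n=a_1c_1S_1(\hat y)f/\hat f_n$, we obtain
$$
\bar\theta_n/\theta_{k/n}=S_1(\hat y)\left(1+o_{\mathbb P}(m^{-1/2})\right). \tag{4.3}
$$

*Step 2: small changes of the threshold.* For $q\in\{0,1\}$, let
$$
D_q(s)=\sqrt m\,\{S_q(1+s/\sqrt m)-S_q(1)\}.
$$
Fix $s\in\mathbb R$. By (4.1), $\mathbb ED_q(s)\to(1-q\gamma_1)s$. The two events in the next display are nested, so (4.1) also gives
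$$
\operatorname{Var}D_q(s)\le\frac{n}{mf^2c_q^2}\left|\mathbb E\left[K_1^2Z_1^{2q}\mathbb 1_{\{V_1\le1+s/\sqrt m\}}\right]-\mathbb E\left[K_1^2Z_1^{2q}\mathbb 1_{\{V_1\le1\}}\right]\right|\to0 .
$$
Thus $D_q(s)\to(1-q\gamma_1)s$ in probability.

Because $D_q$ is nondecreasing, the supremum of $|D_q(s)-(1-q\gamma_1)s|$ over a compact interval is at most $\zeta$ plus its maximum over a finite grid of mesh $\zeta$ containing the endpoints. As $\zeta>0$ is arbitrary, this supremum tends to zero in probability. Consequently, for any random sequence $s_n=O_{\mathbb P}(1)$,
$$
\sqrt m\,\{S_q(1+s_n/\sqrt m)-1\}=N_q+(1-q\gamma_1)s_n+o_{\mathbb P}(1). \tag{4.4}
$$

*Step 3: the estimated threshold.* Suppose that $\hat f_n>0$ and let $y>0$. By the definition of $\hat U_2$,
$$
\hat y\ge y\iff\hat F_{n,2}(a_2y^{-\gamma_2})\ge1-1/t\iff S_0(y-)\le\hat f_n/f .
$$
In particular, $S_0(y)<\hat f_n/f$ implies $\hat y\ge y$. Also $S_0(\hat y-)\le\hat f_n/f$, so $S_0(y)>\hat f_n/f$ implies $\hat y\le y$.

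Fix $\zeta>0$ and take $y_\pm=1+(-N_0\pm\zeta)/\sqrt m$. By (4.2) and (4.4) with $q=0$,
$$
\sqrt m\,\{S_0(y_\pm)-\hat f_n/f\}=\pm\zeta+o_{\mathbb P}(1).
$$
Hence $\mathbb P(y_-\le\hat y\le y_+)\to1$ for every $\zeta>0$, which means that $\sqrt m(\hat y-1)=-N_0+o_{\mathbb P}(1)$. Now apply (4.4) with $q=1$ and $s_n=\sqrt m(\hat y-1)$. Together with (4.3), this yields
$$
\sqrt m\left(\frac{\bar\theta_n}{\theta_{k/n}}-1\right)=N_1-(1-\gamma_1)N_0+o_{\mathbb P}(1). \tag{4.5}
$$

*Step 4: the central limit theorem.* Since $\mathbb EN_q\to0$, the right-hand side of (4.5) equals $\sum_{i=1}^n(\xi_i-\mathbb E\xi_i)+o_{\mathbb P}(1)$, where the variables
$$
\xi_i=\frac{K_i}{f\sqrt m}\left(\frac{Z_i}{c_1}-(1-\gamma_1)\right)\mathbb 1_{\{V_i\le1\}}
$$
are i.i.d. for each $n$. By (4.1), $n(\mathbb E\xi_1)^2=O(m/n)\to0$ and
$$
n\,\mathbb E\xi_1^2\to\frac{\|K\|_2^2}{f}\left(\frac{c_2}{c_1^2}-2(1-\gamma_1)+(1-\gamma_1)^2\right)=\sigma^2 .
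$$
This limit is positive, because the Cauchy–Schwarz inequality $\mu_1^2\le\mu_0\mu_2$ and Lemma 4.2 give $c_1^2\le c_2$. For any $q\in(2,\bar q)$, (4.1) also gives $n\,\mathbb E|\xi_1|^q=O(m^{1-q/2})\to0$. By Lyapunov's theorem, $\sum_{i=1}^n(\xi_i-\mathbb E\xi_i)\rightsquigarrow\mathcal N(0,\sigma^2)$. ∎

### 4.2 Proof of Corollary 2.1

Put $b=(\alpha-d\Delta)/2$. Then $\sqrt{kh^d}=n^{b+o(1)}$, $h=n^{-\Delta+o(1)}$ and $n/k=n^{1-\alpha+o(1)}$, and (2.2) makes $b$ and $\Delta$ positive. The first two lower bounds in (2.2) imply $b<\Delta\eta$. The last two imply $b<(1-\alpha)\rho_0$, because
$$
\frac{\gamma_1^2\beta_1}{1+(\beta_1+\varepsilon)\gamma_1}<\gamma_1\beta_1 .
$$
So (2.1) holds for small $\kappa$ and for $\rho$ close to $\rho_0$, and Theorem 2.1 applies.

It remains to identify the law of the limit in (2.3). As $\gamma_1<1/2$, we have $\int R(s,1)^{1/2}\nu_1(ds)<\infty$. Thus $J=\int W(s,1)\,\nu_1(ds)$ exists almost surely and in $L^2$, and $(J,W(\infty,1))$ is a centred Gaussian vector. By Fubini's theorem and
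$$
\iint R(s\wedge s',1)\,\nu_1(ds)\,\nu_1(ds')=2\int R(s,1)s^{-\gamma_1}\nu_1(ds)=c_2,
$$
its covariance matrix is
$$
\|K\|_2^2\,f\begin{pmatrix}c_2&c_1\\c_1&1\end{pmatrix}.
$$
The limit in (2.3) is $\{J/c_1-(1-\gamma_1)W(\infty,1)\}/f$, which therefore has law $\mathcal N(0,\sigma^2)$. ∎

### 4.3 Proofs of the auxiliary results

**Proof of Lemma 4.1**

Put $y=a_jv^{-\gamma_j}$, $w=y^{1/\gamma_j}=tA_j(x_0)/v$ and
$$
Q=\frac{\phi_j(v|x)}{v}=\frac{w\,\overline F_j(y|x)}{A_j(x_0)} .
$$
By the definition of $r$, it suffices to show that
$$
|Q-1|\le C\,(h^\eta w^\kappa+w^{-\rho}). \tag{4.6}
$$
If $w<1$, this holds because $0\le Q\le1/A_j(x_0)$ and $w^{-\rho}>1$. If $w\ge1$, then $(\mathcal D)$ gives
$$
Q=e^L\left(1+\frac{\delta_j(y|x)}{\gamma_j(x)}\right),\qquad 
L=\ln\frac{A_j(x)}{A_j(x_0)}+\left(1-\frac{\gamma_j(x_0)}{\gamma_j(x)}\right)\ln w .
$$
Choose $\zeta\in(0,\kappa/2]$ with $\rho+2\zeta<\gamma_j\beta_j$. By $(\mathcal H)$, $|L|\le Ch^\eta(1+\ln w)$. Hence $|L|\le Ch^\eta w^\zeta$ and, since $h\to0$, also $e^{|L|}\le Cw^\zeta$.

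The function $\varepsilon_j(\cdot|x_0)$ is continuous and eventually smaller than $-(\rho+2\zeta)/\gamma_j$. Using $(\mathcal H)$ again,
$$
|\delta_j(y|x)|\le C\,y^{Ch^{\eta_{\varepsilon_j}}}\exp\left(\int_1^y\frac{\varepsilon_j(u|x_0)}{u}\,du\right)\le C\,w^{\zeta}\,w^{-\rho-2\zeta}.
$$
Therefore
$$
|Q-1|\le e^{|L|}\left(|L|+\frac{|\delta_j(y|x)|}{\gamma_j(x)}\right)\le C\,(h^\eta w^{2\zeta}+w^{-\rho}),
$$
which implies (4.6). ∎

**Proof of Lemma 4.2**

Abbreviate $\phi_1=\phi_1(v|x)$ and $\phi_2=\phi_2(y|x)$. By Lemma 4.1, $\mu_0(y|x)=\phi_2=y+O(r)$. This settles the case $q=0$ and shows that $\phi_2\in[1/2,2]$. The same lemma gives $\phi_1\le Cv^{1-\kappa}$ for $v\le1$.

Now let $q>0$. The event $\{Y^{(j)}\ge u\}$ is contained in $\{\overline F_j(Y^{(j)}|x)\le\overline F_j(u|x)\}$. By continuity of $F_j(\cdot|x)$, the two events have the same probability given $X=x$. Hence
$$
\mu_q(y|x)=\int_0^\infty t\,\mathbb P(Z\ge v^{-\gamma_1},V\le y\,|\,X=x)\,\nu_q(dv)=\int_0^\infty R_t(\phi_1,\phi_2|x)\,\nu_q(dv).
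$$
By homogeneity, $\int_0^\infty R(v,y)\,\nu_q(dv)=c_qy^{1-q\gamma_1}$. So we must bound the $\nu_q$-integral of
$$
G(v)=|R_t(\phi_1,\phi_2|x)-R(v,y)| .
$$

Let $\lambda_-$ and $\lambda_+$ be the smaller and the larger of $\phi_1/v$ and $\phi_2/y$. Monotonicity and homogeneity give $\lambda_-R(v,y)\le R(\phi_1,\phi_2)\le\lambda_+R(v,y)$, and so
$$
|R(\phi_1,\phi_2)-R(v,y)|\le\max\left(\left|\frac{\phi_1}{v}-1\right|,\left|\frac{\phi_2}{y}-1\right|\right)R(v,y). \tag{4.7}
$$
Combine $(\mathcal S)$, (4.7) and Lemma 4.1, and recall that $R(v,y)\le v\wedge y$, $t^\tau\le r$ and $\beta\le1$. This gives
$$
G(v)\le Ct^\tau(\phi_1^\beta\wedge1)+Cr\,(v^{-\kappa}+v^\rho)(v\wedge1)\le Cr\,\left(v^{(1-\kappa)\beta}\wedge v^\rho\right). \tag{4.8}
$$
Since $\rho<\gamma_1<(1-\kappa)\beta$, the last function is $\nu_1$-integrable. This proves the case $q=1$, with remainder $O(r)$.

For general $q<\bar q$, the inequality $R_t(\phi_1,\phi_2|x)\le\phi_1\wedge\phi_2$ gives a second bound, $G(v)\le C(v^{1-\kappa}\wedge1)$. It is $\nu_q$-integrable because $q\gamma_1<1-\kappa$. The minimum of this bound and the last bound in (4.8) does not depend on $(x,y)$ and tends to zero for each $v$. Dominated convergence completes the proof. ∎
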